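\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\BYDEF}{\overset{\mathrm{def}}{=}}

\begin{document}

\title{Bounded adjoint functions and existence of $C^1$ solutions of the Hamilton-Jacobi-Bellman inequality in periodic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimality conditions for periodic optimization problems can be written in terms of a $C^1$ solution of the HJB inequality, provided that there is one. For data that are $C^1$ in the state, we give conditions for its existence that require neither controllability nor convexity. Suppose that the inequality has a continuous solution in a neighbourhood of the state constraint set. Suppose also that, along the trajectories on which it becomes an equality, there is no bounded abnormal adjoint function and the bounded normal one is determined by the state. Then there is a $C^1$ solution. We also prove that, if the chain recurrent trajectories avoid the boundary and have no bounded abnormal adjoint functions, then there is a Lipschitz solution and the periodic problem has the same value as its linear programming relaxation. The two results imply that, on a locally maximal hyperbolic set of a $C^1$ vector field, every $C^1$ function has a $C^1$ sub-action. Polynomial approximations of degree $d$ have error $o(1/d)$ under the first set of conditions and $O(1/d)$ under the second. An example shows that the latter rate is sharp and that the uniqueness of the adjoint function cannot be omitted.
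\end{abstract}

\section{Introduction and Preliminaries}

We study the control system
\begin{equation}\label{sys}
y'(t)=f(u(t),y(t)),
\end{equation}
in which the controls are measurable functions with values in a compact metric space $U$. Throughout, $f:U\times\R^m\to\R^m$ and the running cost $g:U\times\R^m\to\R$ are continuous together with their derivatives $f_y$ and $g_y$. A compact set $Y\subset\R^m$ is given, and a pair $(u(\cdot),y(\cdot))$ satisfying (\ref{sys}) is \emph{admissible} if $y(\cdot)$ stays in $Y$. The periodic optimization problem is to find
\begin{equation}\label{per}
G_{per}\BYDEF\inf\frac1T\int_0^T g(u(t),y(t))\,dt
\end{equation}
over all $T>0$ and all admissible pairs with $y(T)=y(0)$. Its linear programming relaxation is
\begin{equation}\label{lp}
G^*\BYDEF\min_{\gamma\in W}\int g\,d\gamma,\qquad
W\BYDEF\Big\{\gamma\in\mathcal P(U\times Y):\ \int\nabla\phi\cdot f\,d\gamma=0\ \ \forall\phi\in C^1\Big\},
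\end{equation}
where $\mathcal P(\cdot)$ denotes the probability measures on a set. We assume that $W\neq\emptyset$. Occupational measures of periodic admissible pairs belong to $W$, so that $G^*\le G_{per}$. The Hamilton-Jacobi-Bellman (HJB) inequality is
\begin{equation}\label{hjb}
H(\nabla\psi(y),y)\ge G^*\quad\forall y\in Y,\qquad
H(p,y)\BYDEF\min_{u\in U}\{p\cdot f(u,y)+g(u,y)\}.
\end{equation}

Gaitsgory and Manic \cite{GM} characterize the optimal pairs of (\ref{per}) as the periodic admissible pairs along which $\nabla\psi\cdot f+g=G^*$. This rests on two hypotheses: that (\ref{hjb}) has a solution $\psi\in C^1$, and that
\begin{equation}\label{key}
G_{per}=G^*.
\end{equation}
Duality theory \cite{FGL,TGD} yields $C^1$ functions that satisfy (\ref{hjb}) up to an arbitrarily small error, but it does not yield an exact solution. Our aim is to find conditions under which the two hypotheses hold. They will also give a rate for the approximation scheme of \cite{GM}.

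The closest earlier results concern two extreme cases. The first is the calculus of variations, where $f(u,y)=u$ and $g$ is strictly convex and superlinear in $u$. Here Fathi and Siconolfi \cite{FS} proved that there is a $C^1$ solution, and Bernard \cite{Ber} improved this to $C^{1,1}$. For systems with fewer controls than states, continuous solutions are obtained from Lie bracket conditions in \cite{AL}; on the gap between continuous and differentiable solutions of dissipation inequalities, see \cite{RS}. Conditions for (\ref{key}) can be found in \cite{Gai,Gra}.

In the second case there is no control, and solutions of (\ref{hjb}) are called sub-actions or optimal auxiliary functions. For hyperbolic flows, H\"older sub-actions were constructed in \cite{LT,PS} and Lipschitz ones in \cite{ST}. To our knowledge, Lipschitz continuity is the best regularity known. For the doubling map of the circle it cannot be improved to $C^1$, even if the cost is analytic (Bousch and Jenkinson \cite{BJ}).

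We show that one property of the adjoint equation of the maximum principle produces $C^1$ solutions in both cases and in cases between them. In particular, hyperbolic flows, unlike the doubling map, always have $C^1$ sub-actions. Our conditions are sufficient ones, and they require the state constraint to be inactive in the sense made precise below. We do not assert that the infimum in (\ref{per}) is attained.

The main results, Theorems \ref{thm1} and \ref{thm2}, are stated in Section 2 along with their corollaries. Section 3 derives rates of convergence from them. The theorems are proved in Sections 4 and 5, and Section 6 contains an example.

We end this section with notation and standard facts (see \cite{Gam,War}). The closed $r$-neighbourhood of a set $D$ is denoted by $D^r$. A relaxed control is a measurable map $t\mapsto\nu_t\in\mathcal P(U)$. We write $f(\nu,y)=\int f(u,y)\,\nu(du)$, and similarly for other functions of $u$. An \emph{$\eta$-pair} is a relaxed control together with a solution of
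\begin{equation}\label{pert}
y'(t)=f(\nu_t,y(t))+w(t),\qquad |w(t)|\le\eta,
\end{equation}
and a \emph{relaxed pair} is a $0$-pair. Convergence of pairs means locally uniform convergence of the trajectories and weak$^*$ convergence of the controls. Any sequence of $\eta$-pairs in a compact set has a convergent subsequence, and one can pass to the limit in the state and adjoint equations. We use the Pontryagin maximum principle for autonomous problems with free final time, written with a minimum condition. Recall that, for such problems, the adjoint equation and the minimum condition make the Hamiltonian constant in time.

\section{Existence of solutions of the HJB inequality}

\begin{definition}
A continuous function $\psi_0$ on an open set $O\supset Y$ is a \emph{continuous solution} of the HJB inequality if
\begin{equation}\label{J}
J(a,b)\BYDEF\psi_0(y(b))-\psi_0(y(a))+\int_a^b\big(g(\nu_t,y(t))-G^*\big)\,dt\ \ge\ 0
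\end{equation}
for every relaxed pair in $O$ and all $a<b$. A relaxed pair defined on $\R$ is \emph{tight} if it lies in $Y$ and $J(a,b)=0$ for all $a<b$.
\end{definition}
Taking constant controls in (\ref{J}), one sees that $H(\nabla\psi_0(y),y)\ge G^*$ wherever $\psi_0$ is differentiable.

\begin{definition}
Given a relaxed pair on $\R$, let $p:\R\to\R^m$ be a \emph{bounded} locally absolutely continuous function such that, for almost all $t$,
\begin{gather}
p'=-f_y(\nu_t,y)^{\top}p-\alpha g_y(\nu_t,y),\label{adj}\\
p\cdot f(\nu_t,y)+\alpha g(\nu_t,y)=\min_{u\in U}\{p\cdot f(u,y)+\alpha g(u,y)\}=\alpha G^*.\label{min}
\end{gather}
We call $p$ a \emph{normal adjoint function} of the pair if $\alpha=1$, and an \emph{abnormal adjoint function} if $\alpha=0$ and $p\not\equiv0$.
\end{definition}

\textbf{Assumption I.} There is a continuous solution $\psi_0$ with the following properties.\\
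\textbf{(i)} No tight pair has an abnormal adjoint function.\\
\textbf{(ii)} If $p_1,p_2$ are normal adjoint functions of two tight pairs (possibly the same) and $y_1(0)=y_2(0)$, then $p_1(0)=p_2(0)$.

\begin{theorem}\label{thm1}
Let Assumption I be satisfied. Then (\ref{hjb}) has a solution $\psi\in C^1(\R^m)$. It can be chosen so that, for some constant $C$,
\begin{equation}\label{near}
H(\nabla\psi(y),y)\ge G^*-C\dist(y,Y)^2
\end{equation}
in a neighbourhood of $Y$.
\end{theorem}
The proof also covers systems on a flat torus, with $Y$ the whole torus.

The next result supplies a continuous solution under a condition that does not involve $g$. Call a relaxed pair on $\R$ \emph{chain recurrent} if it is a limit of periodic $\eta_k$-pairs lying in $Y^{\eta_k}$, where $\eta_k\to0$. The periods are not required to be bounded.

\medskip
\textbf{Assumption II.} Every chain recurrent pair lies in $\Int Y$ and has no abnormal adjoint function.

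\begin{theorem}\label{thm2}
Let Assumption II be satisfied. Then $G_{per}=G^*$, and the HJB inequality has a continuous solution that is Lipschitz.
\end{theorem}

The absence of bounded solutions of the adjoint equation is Ma\~n\'e's criterion in the theory of structural stability \cite{Man}. Assumption II is a version of it in which the available controls exclude some of the covectors.

\medskip
REMARK. The second part of Assumption II holds if there is a symmetric matrix $Q$, not necessarily definite, such that $p\cdot f_y(u,y)Qp<0$ whenever $y\in Y$, $p\ne0$ and $p\cdot f(u,y)=\min_v p\cdot f(v,y)=0$. Indeed, an abnormal adjoint function would satisfy $(p\cdot Qp)'\ge c|p|^2$ with $c>0$. Being bounded, it would be square integrable and hence tend to zero along sequences going to $\pm\infty$. Integrating once more gives $p\equiv0$.

\begin{corollary}\label{flows}
Let there be no control, $f=f(y)$. Suppose that the chain recurrent orbits lie in $\Int Y$ and form a hyperbolic set, hyperbolic equilibria being allowed. (This is so if $Y$ is an isolating neighbourhood of a locally maximal hyperbolic set.) Then, for every $g\in C^1$, there is $\psi\in C^1$ such that
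$$\nabla\psi(y)\cdot f(y)+g(y)\ge G^*\qquad\forall y\in Y.$$
\end{corollary}

\textbf{Proof.} If $p$ solves (\ref{adj}) with $\alpha=0$ and $z'=f_yz$, then $p\cdot z$ is constant. A bounded $p$ is therefore orthogonal to the stable and the unstable subspace. If also $p\cdot f=0$, then $p=0$. Thus Assumption II holds.

The union $\mathcal R$ of the chain recurrent orbits is closed and contains all periodic orbits in $Y$. Take a smooth $\beta\ge0$ vanishing exactly on $\mathcal R$. The costs $g$ and $g-\beta$ have the same $G_{per}$, and so, by Theorem \ref{thm2}, the same $G^*$. Let $\psi_0$ be the solution that this theorem gives for $g-\beta$. It is also a solution for $g$, and its tight orbits for $g$ lie in $\mathcal R$. This proves (i). Two tight orbits with $y_1(0)=y_2(0)$ coincide, and a nonzero difference of their normal adjoint functions would be an abnormal one. This proves (ii), and Theorem \ref{thm1} applies.~$\Box$

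\medskip
Anosov flows on closed manifolds are included, since the manifold can be embedded in $\R^m$ as a normally attracting invariant set. The next corollary gives two ways of verifying Assumption I when controls are present.

\begin{corollary}\label{controls}
Let $\psi_0$ be a continuous solution. Assumption I holds, and so (\ref{hjb}) has a $C^1$ solution, in each of the following cases.\\
\textbf{(a)} The tight pairs are the time shifts of one periodic pair. This pair has no abnormal adjoint function and at most one normal one.\\
\textbf{(b)} $U\subset\R^n$, and $f,g$ are $C^1$ in $(u,y)$. For every tight pair, each half-line contains an interval on which the control is an ordinary one with values in $\Int U$ and the system $z'=f_yz+f_uv$ is controllable.
\end{corollary}

\textbf{Proof.} If two tight pairs meet at time $0$, then the past of the first followed by the future of the second is again a tight pair. In case (a) all three pairs have the same period. Hence they coincide, and (ii) follows.

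In case (b), the minimum condition gives $f_u^{\top}p=-\alpha g_u$ on the indicated intervals. By controllability, $p$ is uniquely determined there, and it vanishes if $\alpha=0$. This proves (i). The concatenated pair minimizes $\int(g-G^*)\,dt$ on $[-k,k]$ among the pairs in $O$ with the same endpoints and any duration. The maximum principle gives $(\alpha,p)\neq0$ satisfying (\ref{adj}) and (\ref{min}) on $[-k,k]$. For large $k$, we can take $\alpha=1$, and $p$ equals $p_1$ on $[-k,0]$ and $p_2$ on $[0,k]$. Hence $p_1(0)=p_2(0)$.~$\Box$

\medskip
REMARK. Case (b) is the one closest to \cite{FS}. Case (a) involves no second order conditions and no regularity of the optimal control, which may be bang-bang, singular or chattering. Its second sentence is automatic under the contraction condition of \cite[Assumption IV]{GM}, because all solutions of $z'=f_yz$ then tend to zero. Finally, under Assumptions I and II together, both hypotheses of the optimality criterion \cite[Proposition 2.1]{GM} are satisfied.

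\section{Rate of convergence of the approximating maximin problems}

Let us denote by $\mu_d$ the optimal value of the approximating problem
\begin{equation}\label{mud}
\mu_d\BYDEF\sup_{\deg\psi\le d}\ \min_{y\in Y}H(\nabla\psi(y),y),
\end{equation}
in which $\psi$ is a polynomial. It is shown in \cite{GM}, without an estimate, that $\mu_d$ increases to $G^*$. For the sum-of-squares strengthening of similar problems with discounting, rates were obtained in \cite{KHJ}. We consider only the pointwise inequality.

\begin{proposition}\label{rate}
Under Assumption II, $G_{per}-\mu_d=O(1/d)$. Under Assumption I, $G^*-\mu_d=o(1/d)$.
\end{proposition}

\textbf{Proof.} Multiply the solution given by Theorem \ref{thm2} or \ref{thm1} by a cutoff function equal to $1$ near $Y$, and call the product $\psi$. After a scaling, $Y$ and the support of $\psi$ lie in $(-\frac12,\frac12)^m$. With a larger $C$, (\ref{near}) holds almost everywhere on $[-2,2]^m$.

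For odd $n$, the Chebyshev polynomial $P_n$ satisfies $|P_n(s)|=|\sin(n\arcsin s)|$ on $[-1,1]$. Let $k(z)$ be the probability density on $[-1,1]^m$ proportional to $\prod_i(P_n(z_i)/z_i)^4$. It is even, and $\int|z|^2k\,dz=O(n^{-2})$. On $(-\frac12,\frac12)^m$, the function $\psi_n(y)=\int k(z)\psi(y+z)\,dz$ is a polynomial of degree at most $4mn$. Averaging (\ref{near}) over the points $y+z$, we find that, for $(u,y)\in U\times Y$,
$$\nabla\psi_n(y)\cdot f(u,y)+g(u,y)\ge G^*-O(n^{-2})-\int k(z)e(z)\,dz,$$
where
$$e(z)=\nabla\psi(y+z)\cdot\big(f(u,y+z)-f(u,y)\big)+g(u,y+z)-g(u,y).$$
If $\psi$ is Lipschitz, then $e(z)=O(|z|)$, and the last integral is $O(1/n)$. If $\psi\in C^1$, then $e(z)$ is a linear function of $z$ plus $o(|z|)$, uniformly in $(u,y)$. The linear part integrates to zero, and what remains is $o(1/n)$.~$\Box$

\section{Proof of Theorem \ref{thm1}}

We shall admit the perturbation $w$ in (\ref{pert}) as an additional control, at a price $\Theta(y,w)$ that is \emph{differentiable} at $w=0$, and show that the optimal value does not change. The derivative of $\Theta$ at $w=0$ is minus the adjoint function, as in Fletcher's exact penalty in nonlinear programming \cite{Fle}. The new problem has a $C^1$ Lagrangian defined for all velocities, which makes it possible to regularize its solutions.

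First we remove the boundary. Take a smooth $\chi$ with values in $[0,1]$, with compact support in $O$, and such that $\{\chi=1\}=Y$. Replace $f$ by $\chi f$, and $g-G^*$ by $\chi(g-G^*)+1-\chi$. Enclose the support of $\chi$ in an open cube and identify opposite faces to obtain a torus $\TT$. Modify $\psi_0$ outside this support so that it is continuous on $\TT$. A new trajectory is either constant or a time change of an old one, so (\ref{J}) remains valid. A new pair with $J\equiv0$ must lie in $Y$, where $f$, $g$ and their derivatives are unchanged. Thus Assumption I holds on $\TT$. A $C^1$ solution on $\TT$ satisfies $H\ge G^*-(1-\chi)/\chi$ for the original data near $Y$, and this implies (\ref{near}). It is therefore enough to treat the torus.

Let $J$ be defined by (\ref{J}) for $\eta$-pairs as well. A \emph{$\delta$-extremal} on an interval is a $\delta$-pair together with an absolutely continuous $p$ such that, for all $a<b$ and almost all $t$ in this interval,
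\begin{gather}
|J(a,b)|\le\delta(1+b-a),\qquad |p'+f_y(\nu_t,y)^{\top}p+g_y(\nu_t,y)|\le\delta,\label{e1}\\
p\cdot f(\nu_t,y)+g(\nu_t,y)=H(p,y),\qquad |H(p,y)-G^*|\le\delta(1+|p|).\label{e2}
\end{gather}

\begin{lemma}\label{l1}
There is a continuous $q:\TT\to\R^m$ with the following property. For every $\epsilon>0$ there is $\delta>0$, and for every $R$ there is then $S$, such that any $\delta$-extremal on $[0,T]$ with $|p(0)|,|p(T)|\le R$ satisfies
$$|p(t)-q(y(t))|\le\epsilon\qquad\forall t\in[S,T-S].$$
\end{lemma}

\textbf{Proof.} We claim that there are $M$, $S_0$ and $\delta_0>0$ such that every $\delta_0$-extremal on $[-S_0,S_0]$ satisfies
\begin{equation}\label{half}
|p(0)|\le\max\Big\{M,\ \tfrac12\max_{|t|\le S_0}|p(t)|\Big\}.
\end{equation}
If not, there are $1/k$-extremals on $[-k,k]$ with $|p_k(0)|>k$ and $|p_k(t)|\le2|p_k(0)|$. Along a subsequence, the pairs converge to a tight pair and $p_k/|p_k(0)|$ converges to an abnormal adjoint function of it. This contradicts (i).

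By (\ref{half}), every normal adjoint function of a tight pair satisfies $\sup|p|\le M$. The set of all the points $(y(0),p(0))$ obtained in this way is therefore compact. By (ii) it is a graph, and hence the graph of a continuous function. Let $q$ be a continuous extension of this function to $\TT$.

Given $\epsilon$, there are $\delta\in(0,\delta_0]$ and $S_1$ such that $|p(0)-q(y(0))|\le\epsilon$ for every $\delta$-extremal on $[-S_1,S_1]$ with $|p|\le M$. Otherwise, a limit would give a tight pair and a normal adjoint function with $p(0)\neq q(y(0))$.

Consider now a $\delta$-extremal on $[0,T]$ with $|p(0)|,|p(T)|\le R$. By the Gronwall lemma, $|p|\le R'$ within time $S_0$ of the endpoints, where $R'\ge M$ depends only on $R$. By (\ref{half}), $|p|\le R'$ on all of $[0,T]$. By induction, $|p|\le\max\{M,2^{-j}R'\}$ on $[jS_0,T-jS_0]$. It remains to choose $j$ with $2^{-j}R'\le M$ and to set $S=jS_0+S_1$.~$\Box$

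\begin{lemma}\label{l2}
There are $\eta>0$, a constant $C$ and a $C^1$ function $\Theta$ on $\TT\times\{|w|\le\eta\}$, with $\Theta(y,0)=0$, such that every $\eta$-pair on every interval $[0,T]$ satisfies
\begin{equation}\label{bounded}
\int_0^T\big(g(\nu_t,y)-G^*+\Theta(y,w)\big)\,dt\ge-C.
\end{equation}
\end{lemma}

\textbf{Proof.} \emph{Step 1: choice of constants.} For $n\ge1$, set $\epsilon_n=2^{-n}$, and let $\delta_n$ correspond to $\epsilon_n$ in Lemma \ref{l1}. Put $c_0=1$ and $c_n=\frac13\min\{\delta_n,c_{n-1}\}$. Take smooth functions $\varphi_n$ and $q_n$ such that
$$|\varphi_n-\psi_0|\le c_n/10,\qquad |q_n-q|\le\epsilon_n.$$
Let $S_n$ correspond to $\epsilon_n$ and $R=\max|\nabla\varphi_n|$ in Lemma \ref{l1}. We may assume that $1\le S_1\le S_2\le\dots$.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put $\Theta_n(y,w)=-q_n(y)\cdot w+4\epsilon_n|w|$. Given numbers $\eta_n>0$ with $\eta_{n+1}\le\eta_n/4$, define $\Theta(y,0)=0$ and
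$$\Theta=\big(1-\zeta(|w|/\eta_n)\big)\Theta_n+\zeta(|w|/\eta_n)\Theta_{n+1}\qquad\text{for }\ \eta_{n+1}\le|w|\le\eta_n.$$
On this shell we have
\begin{equation}\label{shell}
\Theta(y,w)+q(y)\cdot w\ge\tfrac32\epsilon_n|w|.
\end{equation}
We also have $|\Theta_w+q|=O(\epsilon_n)$ there, because $|\Theta_n-\Theta_{n+1}|=O(\epsilon_n|w|)$.

Choose the numbers $\eta_n\le\delta_n$ successively, so small that
\begin{equation}\label{small}
|\Theta|+|\Theta_y|\le\frac{c_n}{20S_n}
\end{equation}
on the $n$th shell, and that $J(a,b)\ge-c_n/20$ for all $\eta_n$-pairs with $b-a\le S_n$. The last requirement can be met by (\ref{J}), the Gronwall lemma and the uniform continuity of $\psi_0$. Then (\ref{small}) holds for all $|w|\le\eta_n$. As $w\to0$, we have $\Theta_y\to0$ and $\Theta_w\to-q$ uniformly, so $\Theta$ is $C^1$.

In the rest of this proof $w$ is relaxed as well as $u$, which only strengthens the conclusion. Put $A(a,b)=J(a,b)+\int_a^b\Theta\,dt$. Every $\eta_n$-pair satisfies
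\begin{equation}\label{short}
A(a,b)\ge-c_n/10\qquad\text{if }\ b-a\le S_n.
\end{equation}
Let $T_n\in(0,\infty]$ be the infimum of the $T$ for which some $\eta_n$-pair has $A(0,T)\le-c_n$. We shall prove that
\begin{equation}\label{descent}
T_n<\infty\quad\Rightarrow\quad T_{n+1}\le T_n-1.
\end{equation}
Since all $T_n$ are positive, this forces $T_1=\infty$, which gives (\ref{bounded}) with $\eta=\eta_1$.

\emph{Step 2: an auxiliary problem.} Let $T_n<\infty$. The infimum defining $T_n$ is attained, by compactness. By the definition of $T_n$ and by (\ref{short}), every $\eta_n$-pair satisfies
\begin{equation}\label{medium}
A(a,b)\ge-1.1\,c_n\qquad\text{if }\ b-a\le T_n+1.
\end{equation}
Minimize
$$\varphi_n(y(T))-\varphi_n(y(0))+\int_0^T(g-G^*+\Theta)\,dt+c_n(T-T_n)_+^2$$
over $T\in[0,T_n+1]$ and over all $\eta_n$-pairs, both endpoints being free. The minimum is attained and does not exceed $-0.8\,c_n$. Hence a minimizer satisfies
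\begin{equation}\label{neg}
A(0,T)\le-0.6\,c_n-c_n(T-T_n)_+^2.
\end{equation}
Comparison with (\ref{short}) and (\ref{medium}) shows that $2S_n<T<T_n+1$. Writing $A(a,b)=A(0,T)-A(0,a)-A(b,T)$, we also obtain $|A(a,b)|\le2.2\,c_n$ on every subinterval.

Since the endpoints are free, the maximum principle holds in normal form. There is $p$ with
$$p'=-f_y^{\top}p-g_y-\Theta_y,\qquad p(0)=\nabla\varphi_n(y(0)),\qquad p(T)=\nabla\varphi_n(y(T)).$$
For almost all $t$, the measure $\nu_t$ is concentrated on the minimizers of $p\cdot f+g$, the control $w$ is concentrated on the minimizers of $p\cdot w+\Theta(y,w)$, and
$$H(p,y)-G^*+\min_{|w|\le\eta_n}\{p\cdot w+\Theta(y,w)\}=-2c_n(T-T_n)_+.$$
By (\ref{small}), it follows that $|H(p,y)-G^*|\le3c_n+\eta_n|p|$ and that $|J(a,b)|\le2.2\,c_n+c_n(b-a)$. Thus the minimizer is a $\delta_n$-extremal.

\emph{Step 3: passing to the next scale.} By Lemma \ref{l1}, $|p-q(y)|\le\epsilon_n$ on $[S_n,T-S_n]$. At these times, (\ref{shell}) shows that $p\cdot w+\Theta(y,w)$ is positive on the $n$th shell, whereas it vanishes at $w=0$. Therefore the minimizer is an $\eta_{n+1}$-pair on $[S_n,T-S_n]$. By (\ref{short}) and (\ref{neg}),
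$$A(S_n,T-S_n)\le-0.4\,c_n\le-c_{n+1}.$$
Hence $T_{n+1}\le T-2S_n\le T_n-1$, which is (\ref{descent}).~$\Box$

\medskip
The following lemma will also be used in Section 5. It does not depend on Assumption I.

\begin{lemma}\label{l3}
Let $D$ be the torus or a compact subset of $\R^m$. Let $\lambda\in\R$, and let $\Theta(y,w)$ be Lipschitz. Suppose that the integrals $I=\int(g-\lambda+\Theta)\,dt$ are uniformly bounded below over all $\eta$-pairs in $D^\eta$. Then there is a Lipschitz function $\psi_1$ such that
$$\psi_1(y(b))-\psi_1(y(a))+\int_a^b(g-\lambda+\Theta)\,dt\ge0$$
for all $\eta/2$-pairs in $D$.
\end{lemma}

\textbf{Proof.} A \emph{chain} is a finite sequence of $\eta/2$-pairs in $D$, run one after another, with arbitrary jumps $z_i$ at the junction times $t_i$. Pairs of zero duration are allowed. Put $Z=\sum|z_i|$. We claim that there is $K$ such that $I+KZ$ is bounded below over all chains.

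Let $L$ be a Lipschitz constant of $f$ in $y$, and put $r=\eta/(4+4L)$. Divide time into unit intervals $[j,j+1)$. Call an interval bad if the sizes of the jumps in it add up to more than $r$. There are at most $Z/r$ bad intervals, and each contributes a bounded amount to $I$. The other intervals form at most $1+Z/r$ runs of consecutive intervals. On a run that starts at time $a$, put
$$\tilde y(t)=y(t)-\sum_{a\le t_i\le t}(1-t+t_i)_+\,z_i,\qquad
\sigma(t)=\sum_{a\le t_i\le t<t_i+1}|z_i|\le2r.$$
The path $\tilde y$ is continuous and $|\tilde y-y|\le\sigma$. It solves (\ref{pert}) with the same control and with a perturbation $\tilde w$ such that $|\tilde w-w|\le(1+L)\sigma$. So it is an $\eta$-pair in $D^\eta$. The integral of $\sigma$ is at most the sum $Z'$ of the sizes of the jumps in the run. The run therefore contributes at least $-C(1+Z')$ to $I$, with $C$ independent of the chain. Summation proves the claim.

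Define $\psi_1(x)$ as the infimum of $K|x-y(0)|+I+KZ$ over all chains. It is finite and $K$-Lipschitz. The required inequality follows by placing the given pair in front of a chain.~$\Box$

\medskip
The last lemma is a variant of the regularization arguments of \cite{FS,Ber,BZ}. Time averages of Lax--Oleinik iterates, which we use to obtain a strict inequality, also appear in \cite{C2}.

\begin{lemma}\label{l4}
Let $\ell$ be continuous on $U\times\TT\times\R^m$, and let its gradient in $(y,v)$ be bounded and uniformly continuous. Suppose that $\ell(u,y,f(u,y))=g(u,y)-G^*$. Suppose also that $\int_0^T\ell(u,x,x')\,dt$ is uniformly bounded below over all $T$, all controls and all Lipschitz paths $x$. Then (\ref{hjb}) has a $C^1$ solution on $\TT$.
\end{lemma}

\textbf{Proof.} Define
$$\phi(y)=\inf\Big\{\int_0^T\ell\,dt:\ x(0)=y,\ T\ge1\Big\},\qquad
\Phi_s(y)=\sup\Big\{\phi(x(0))-\int_0^s\ell\,dt:\ x(s)=y\Big\}.$$
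Replacing $x(t)$ by $x(t)+(1-t)_+z$, we see that $\phi$ is locally an infimum of functions with uniformly bounded and equicontinuous gradients. So $\phi$ is Lipschitz and semiconcave. That is, there is a modulus of continuity $\omega$ such that each $y$ has a supergradient $\xi$ with
$$\phi(y+z)\le\phi(y)+\xi\cdot z+|z|\,\omega(|z|).$$
Using $x(t)+(t/s)z$, we see in the same way that $\Phi_s$ is semiconvex for every $s>0$. Using $x(t)+z$, we see that the functions $\Phi_s$, $0\le s\le2$, have a common Lipschitz constant. Along any path $\phi(x(0))\le\int_0^h\ell\,dt+\phi(x(h))$, and a path can be prolonged by resting. These two facts give
$$\Phi_0=\phi,\qquad \Phi_s-Ch\le\Phi_{s+h}\le\Phi_s\quad(h\ge0).$$

Put $\Psi=\int_0^1\Phi_s\,ds$ and $V=\phi-\Phi_1\ge0$. For $v=f(u,y)$, prolonging a path along a segment gives
$$\Phi_{s+h}(y+hv)\ge\Phi_s(y)-h\big(g(u,y)-G^*\big)-o(h),$$
uniformly in $s$. Integrate over $s\in[0,1]$ and let $h\to0$. We find that
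\begin{equation}\label{strict}
H(\nabla\Psi(y),y)\ge G^*+V(y)
\end{equation}
at every point where $\Psi$ is differentiable.

Let $a$ belong to the closed set $E=\{V=0\}$, and let $\xi(a)$ be a supergradient of $\phi$ at $a$. For $0<s\le1$ we have $\Phi_s\le\phi$, with equality at $a$. Hence $\xi(a)$ is the only subgradient of $\Phi_s$ at $a$. By semiconvexity, the subgradients of $\Phi_s$ at $y$ tend to $\xi(a)$ as $y\to a$. Thus the Lipschitz constant of $\Phi_s(y)-\xi(a)\cdot y$ on the ball of radius $r$ about $a$ tends to zero with $r$. By dominated convergence, the same is true with $\Psi$ in place of $\Phi_s$. So $\Psi$ is differentiable at $a$, and $\nabla\Psi(y)\to\xi(a)$ as $y\to a$ through points of differentiability.

It remains to smooth $\Psi$ outside $E$. Put $\varrho=\min\{1,\dist(\cdot,E)\}$. Take a smooth, locally finite partition of unity $\theta_1,\theta_2,\dots$ on $\TT\setminus E$ with compact supports. Let $\Psi_i$ be a mollification of $\Psi$. By (\ref{strict}), its radius can be chosen so that, on the support of $\theta_i$, this radius is at most $\varrho/2$ and
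$$H(\nabla\Psi_i,y)\ge G^*+\frac V2,\qquad
|\Psi_i-\Psi|\,(1+|\nabla\theta_i|)\,(1+\max|f|)\le2^{-i}\min\Big\{\frac V2,\ \varrho^2\Big\}.$$
Define $\psi=\sum\theta_i\Psi_i$ outside $E$, and $\psi=\Psi$ on $E$. Outside $E$, the function $\psi$ is smooth and
$$\nabla\psi=\sum\theta_i\nabla\Psi_i+\sum(\Psi_i-\Psi)\nabla\theta_i.$$
Since $H$ is concave in $p$, it follows that $H(\nabla\psi,y)\ge G^*$ there. Since $|\psi-\Psi|\le\varrho^2$, we have $\nabla\psi=\nabla\Psi$ on $E$, where (\ref{strict}) applies. Finally, the last formula and the preceding paragraph show that $\nabla\psi$ is continuous at the points of $E$.~$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm1}.} Lemmas \ref{l2} and \ref{l3} give a $K$-Lipschitz function $\psi_1$ on $\TT$ such that, at its points of differentiability,
$$\nabla\psi_1\cdot(f(u,y)+w)+g(u,y)-G^*+\Theta(y,w)\ge0\qquad\forall u\in U,\ \ |w|\le\eta/2.$$
The case $w=0$ shows that the same inequality holds for all $w\in\R^m$ if $\Theta$ is replaced by $K|w|$. So it holds for all $w$ if $\Theta$ is replaced by
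$$\hat\Theta=\zeta(2|w|/\eta)\,\Theta+\big(1-\zeta(2|w|/\eta)\big)K|w|.$$
The gradient of $\hat\Theta$ is bounded and uniformly continuous. Put
$$\ell(u,y,v)=g(u,y)-G^*+\hat\Theta\big(y,v-f(u,y)\big).$$
Then $\nabla\psi_1(y)\cdot v+\ell(u,y,v)\ge0$ for almost all $y$ and all $u,v$. Mollify $\psi_1$, integrate along a path, and let the radius of mollification tend to zero. This gives $\int\ell\,dt\ge\min\psi_1-\max\psi_1$. Lemma \ref{l4} now completes the proof.~$\Box$

\section{Proof of Theorem \ref{thm2}}

We return to $\R^m$. The first lemma is a form of the classical result that normality excludes a relaxation gap \cite{War}.

\begin{lemma}\label{l5}
If a periodic relaxed pair in $\Int Y$ has no abnormal adjoint function, then its average cost is at least $G_{per}$.
\end{lemma}

\textbf{Proof.} Rescale time to $[0,1]$ and put $F(y(0),T,\nu)=y(1)-y(0)$. The derivatives of $F$ at the given pair in the directions $(\xi,\tau,\tilde\nu-\nu)$, with $\xi\in\R^m$, $\tau\in\R$ and $\tilde\nu$ a relaxed control, form a convex set containing $0$. Suppose that $0$ is not an interior point of this set. Propagate a supporting covector $p(1)\neq0$ by the equation $p'=-Tf_y^{\top}p$. Then, for all directions,
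$$(p(0)-p(1))\cdot\xi+\tau\int_0^1p\cdot f(\nu_t,y)\,dt+T\int_0^1p\cdot\big(f(\tilde\nu_t,y)-f(\nu_t,y)\big)\,dt\ge0.$$
Thus $p$ is periodic and satisfies the minimum condition. The Hamiltonian is constant and has zero mean. So $p$ gives an abnormal adjoint function, contrary to the assumption.

Hence there are $m+1$ directions whose derivatives span a simplex with $0$ in its interior. Move by a step $s>0$ along their convex combination with weights $\theta$. For small $s$, the resulting map $\theta\mapsto F/s$ is uniformly close to the affine bijection from the standard simplex onto that simplex. By the approximation lemma for families of relaxed controls \cite[Chapter 3]{Gam}, the controls can be replaced by ordinary ones that depend continuously on $\theta$, with an arbitrarily small uniform change in the trajectories and the costs. Brouwer's theorem then gives a zero of $F$. Letting $s\to0$, we obtain periodic admissible pairs whose average costs tend to that of the given pair.~$\Box$

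\begin{lemma}\label{l6}
There are $\eta,K>0$ such that every $T$-periodic $\eta$-pair in $Y^\eta$ satisfies
$$\frac1T\int_0^T\big(g+K|w|\big)\,dt\ge G_{per}.$$
\end{lemma}

\textbf{Proof.} For large $k$, all periodic $1/k$-pairs in $Y^{1/k}$ lie in $\Int Y$. Otherwise, after time shifts, a limit would be a chain recurrent pair that leaves $\Int Y$.

Suppose that the assertion fails with $\eta=1/k$ and $K=k$ for all large $k$. For each such $k$, choose $\epsilon\in(0,1]$ so small that the infimum of
$$\frac1T\int_0^T\big(g+k|w|\big)\,dt+\epsilon\log(T+1/T)$$
over the periodic $1/k$-pairs in $Y^{1/k}$ is less than $G_{per}$. The last term confines $T$ to a compact subset of $(0,\infty)$, so the infimum is attained. The state constraint is inactive at the minimizer. The maximum principle gives $\alpha\ge0$ and a periodic solution $p$ of (\ref{adj}), not both zero, such that $(\nu_t,w(t))$ minimizes
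$$p\cdot(f+w)+\alpha(g+k|w|).$$
By the transversality condition in $T$, the minimum value equals
$$\alpha\Big(\frac1T\int_0^T(g+k|w|)\,dt-\epsilon\,\frac{T^2-1}{T^2+1}\Big).$$
Its absolute value is at most $\alpha(\max_{U\times Y}|g|+2)$.

Suppose that $\max|p|\ge k\alpha$ for infinitely many $k$. Shift time and normalize so that $|p(0)|=\max|p|=1$. Then $\alpha\le1/k$, and a subsequence converges to a chain recurrent pair with an abnormal adjoint function. This contradicts Assumption II.

So $\max|p|<k\alpha$ for large $k$, and the minimum condition forces $w=0$. The minimizer is then a periodic relaxed pair in $\Int Y$ with average cost less than $G_{per}$. It is chain recurrent, so it has no abnormal adjoint function. This contradicts Lemma \ref{l5}.~$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm2}.} Put $\lambda=\min\{G_{per},G^*+1\}$, and take $\eta$ and $K$ from Lemma \ref{l6}. Let us show that $\int_0^T(g-\lambda+K|w|)\,dt$ is uniformly bounded below over all $\eta/2$-pairs in $Y^{\eta/2}$, periodic or not.

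Partition $Y^{\eta/2}$ into $n$ cells of diameter at most $\eta/(2+2L)$, where $L$ is a Lipschitz constant of $f$ in $y$. Put $t_1=0$. Let $s_i$ be the last integer time at which the trajectory is in the cell of $y(t_i)$, and put $t_{i+1}=s_i+1$ as long as this does not exceed $T$. There are at most $n$ intervals $[t_i,s_i]$, and they cover $[0,T]$ up to a set of length at most $n$. If $s_i>t_i$, add
$$(t-s_i+1)_+\big(y(t_i)-y(s_i)\big)$$
to $y(t)$ on $[t_i,s_i]$. This produces a periodic $\eta$-pair in $Y^\eta$ and changes the integral by a bounded amount. The required bound follows from Lemma \ref{l6}.

Apply Lemma \ref{l3} with $D=Y^{\eta/4}$, with $\eta/4$ in place of $\eta$, and with $\Theta=K|w|$. We obtain a Lipschitz function $\psi_1$ that satisfies (\ref{J}) near $Y$, with $\lambda$ in place of $G^*$. Its mollifications $\psi^\delta$ satisfy $\nabla\psi^\delta\cdot f+g\ge\lambda-O(\delta)$ on $U\times Y$. Integration against any $\gamma\in W$ gives $G^*\ge\lambda$. Since $G^*\le G_{per}$, we conclude that $\lambda=G^*=G_{per}$.~$\Box$

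\section{Example (a contracting system with no smooth solution)}

Let $m=1$, $Y=[-2,2]$ and $U=\{(1,0),(-1,0),(0,1),(0,-1)\}$. Put
$$f(u,y)=u_1-y,\qquad g(u,y)=u_1^2-u_1y+u_2y.$$
All chain recurrent pairs lie in $[-1,1]$, and the equation $p'=p$ has no nonzero bounded solution. So Assumption II and condition (i) of Assumption I hold. For the four controls, the expression $\psi'f+g$ equals
\begin{equation}\label{four}
(1-y)(1+\psi'),\qquad (1+y)(1-\psi'),\qquad -y\psi'+y,\qquad -y\psi'-y.
\end{equation}
All four are nonnegative for $\psi_0(y)=-|y|$ and $y\ne0$, and the steady state $y=0$ has zero cost. Hence $G^*=0$, and $\psi_0$ is a Lipschitz solution.

By the last two expressions in (\ref{four}), a $C^1$ solution would have $\psi'\le-1$ for $y>0$ and $\psi'\ge1$ for $y<0$. So there is none. It is condition (ii) that fails. The steady state $y=0$ is tight with each of the controls $(0,\pm1)$, and the corresponding normal adjoint functions are $p\equiv\pm1$.

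Now let $\psi$ be a polynomial of degree at most $d$ such that $H(\psi'(y),y)\ge-\epsilon$ on $Y$, where $0<\epsilon\le1/8$. The first two expressions in (\ref{four}) give $|\psi'|\le5/4$ on $[-\frac12,\frac12]$. By Bernstein's inequality, $|\psi''|\le3d$ on $[-\frac14,\frac14]$. The last two expressions give $\psi'(2\epsilon)\le-\frac12$ and $\psi'(-2\epsilon)\ge\frac12$. Hence $1\le12\,d\,\epsilon$, and
$$G^*-\mu_d\ge\frac1{12\,d}\qquad\forall d\ge1.$$
Thus the rate $O(1/d)$ in Proposition \ref{rate} is attained by a contracting system whose data are affine in the state. The example also shows that condition (ii) cannot be omitted from Theorem \ref{thm1} or from the estimate $o(1/d)$.

\end{document}
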